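\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cv}{\mathrm{cv}}
\allowdisplaybreaks

\begin{document}

\title{Optimal update estimation for two-phase studies with more covariates than Phase II subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-phase study records an outcome and $p$ cheap covariates on $N$ subjects and measures an expensive covariate on $n$ of them. Update estimators start from a regression fitted to the Phase II sample, which requires $n>p$. We study the case $n\ll p$, with no sparsity and no model for the expensive covariate. Given an auxiliary variable that tracks the expensive covariate and is excluded from the outcome model, we construct an asymptotically normal update estimator for the linear, logistic and Cox models. Its mean squared error is $O(1/n+p\log^2N/N)$, so the number of expensive measurements need not grow with $p$. For the logistic model, we find the exact local minimax variance at categorical reference distributions, over all estimators and all adaptive designs. The proposed estimator attains it by sampling only two Phase I cells. We also prove that the logistic link is the only analytic binary link that permits such results. Every other link requires about $p^{1/2}$ measurements or more for any polynomial rate of convergence, and the probit and complementary log-log links require $p^{1-o(1)}$.
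\end{abstract}

\section{Introduction}

Two-phase sampling is used when an important covariate is too expensive to measure on a whole cohort. The outcome, the cheap covariates and often an auxiliary version of the expensive covariate are recorded in Phase I, and the expensive covariate is measured on a subsample in Phase II. The cost is largely determined by the size $n$ of that subsample. When the cohort comes from a biobank or from health records, the number $p$ of covariates that call for adjustment can exceed any affordable $n$, and their effects need not be sparse. It is therefore important to know whether $n$ must grow with $p$.

The established theory treats $p$ as fixed. It includes augmented inverse-probability weighting (Robins et al., 1994), semiparametric maximum likelihood (Zeng and Lin, 2014), and optimal designs for each approach (Tao et al., 2020; Chen and Lumley, 2022). It also includes the update approach of Chen and Chen (2000), in which an estimator computed from the subsample is corrected by a statistic that converges to zero. Zhou and Wong (2025) derived the optimal correction and implemented it for the linear, logistic and Cox models. Their method requires an asymptotically linear estimator from the subsample alone, and they left high-dimensional regression open. When $n<p$, the Phase II likelihood generally does not even identify the coefficient of interest.

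Recent work allows the dimension to grow. Risebrow and Berrett (2026) obtained minimax rates for the coefficient vector of a linear model with missing covariates. Without sparsity, their upper bound for blockwise missingness requires of order $p$ subjects in every missingness pattern. Ray Choudhury et al.\ (2026) studied logistic regression with missing covariates whose distribution is unknown. Low-dimensional functionals can sometimes be estimated when the coefficient vector cannot. Examples are the explained variance of a linear predictor (Kong and Valiant, 2018) and, for Gaussian covariates with $p$ proportional to $n$, functionals of generalized linear models (Celentano and Wainwright, 2023; Chen et al., 2024). To our knowledge, neither root-$n$ inference nor an efficiency bound is available for the logistic or Cox coefficient of an expensive covariate when $n\ll p$ and the adjustment is not sparse.

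In this paper, we show that an auxiliary variable can move the entire cost of the dimension to Phase I. We construct an update estimator that never estimates the coefficients of the cheap covariates, and we prove that it is root-$n$ consistent under all three models of Zhou and Wong (2025) once the cohort is large enough (Theorem 1). For the logistic model, we determine the smallest asymptotic variance that any design and estimator can achieve, and we attain it (Theorem 2). We then show that these results fail for every other analytic binary link (Theorem 3), and that the exclusion of the auxiliary variable and the large cohort are both necessary (Theorem 4).

Several ingredients come from earlier work. Surrogates have long served as instruments in measurement error problems (Carroll and Stefanski, 1994; Huang and Wang, 2001). Our logistic estimating function is a version of the doubly robust functions of Tchetgen Tchetgen et al.\ (2010) and Tan (2019), and the dependence of double robustness on the link goes back to Robins and Rotnitzky (2001). Our weights combine hyperbolic cosine balancing (Spencer, 1977) with ideas from defensive forecasting and multicalibration (Vovk et al., 2005; H\'ebert-Johnson et al., 2018). To handle adaptive designs, we adapt two tools from query complexity: Gaussian integration by parts (Bansal and Sinha, 2021) and a martingale bound for decision trees (Girish et al., 2021).

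\section{Methods}

\subsection{Preliminaries}

Let $Y$ be the outcome, $X$ a scalar expensive covariate, $X^*$ an auxiliary variable, and $Z\in\mathbb{R}^p$ a vector of cheap covariates whose span contains the constant. The cohort consists of $N$ independent copies of $(Y,X,X^*,Z)$, where $N\ge\max(p,3)$, and $(Y,X^*,Z)$ is observed in Phase I. A \emph{design of size $n$} examines the Phase I data and then measures $X$ on at most $n$ subjects. Each choice may be randomized and may depend on everything observed so far. The distribution, $p$ and $n$ may change with $N$.

We consider the following models, each conditional on $(X,X^*,Z)$:
\begin{align*}
\text{linear:}\quad&\E(Y\mid X,X^*,Z)=\theta_0X+\gamma_0\T Z,\\
\text{logistic:}\quad&\mathrm{logit}\,P(Y=1\mid X,X^*,Z)=\theta_0X+\gamma_0\T Z,\\
\text{Cox:}\quad&\lambda(t\mid X,X^*,Z)=\lambda(t)\exp(\theta_0X+\gamma_0\T Z).
\end{align*}
The absence of $X^*$ from the right-hand sides is the \emph{exclusion restriction}. In the Cox model, $Y=(T,\Delta)$ consists of the observed time $T\in[0,1]$ and the event indicator, and censoring is independent of the event time given $(X,X^*,Z)$. The parameter of interest is $\theta_0$.

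We code the auxiliary variable as high, low or unused through a function $S=S(X^*,Z)\in\{1,-1,0\}$. To treat the models together, define random measures $q$ and $\rho$ on $[0,1]$ and functions $c_h$ as follows, where $\delta_t$ is the unit mass at $t$.
\[
\begin{array}{llll}
\text{Model}&q(\dd t)&\rho(\theta,\dd t)&c_h(t,x,z)\\\hline
\text{linear}&\delta_0&(Y-\theta X)\delta_0&\gamma_0\T z-hx\\
\text{logistic}&(1-Y)\delta_0&Ye^{-\theta X}\delta_0&\exp(\gamma_0\T z-hx)\\
\text{Cox}&\Delta\delta_T&I(T\ge t)e^{\theta X}\dd t&\exp(-\gamma_0\T z+hx)/\lambda(t)
\end{array}
\]
In each model, every bounded function $w(t,S,Z)$ satisfies
\begin{equation}
\E\Big\{\int w\,\rho(\theta_0+h,\dd t)\,\Big|\,X,S,Z\Big\}
=\E\Big\{\int w\,c_h(t,X,Z)\,q(\dd t)\,\Big|\,X,S,Z\Big\}.\label{eq:id}
\end{equation}
For the Cox model, this holds because $q(\dd t)$ has compensator $I(T\ge t)\lambda(t\mid X,X^*,Z)\dd t$.

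At $h=0$, the integral on the right of (\ref{eq:id}) does not involve $X$. Hence $\int w\,\rho(\theta,\dd t)$ is an unbiased estimating function whenever $w$ is orthogonal, under $q$, to every candidate for $c_0$. This can be arranged using Phase I data alone.

Let $Q(A)=\E\int I\{(t,X,S,Z)\in A\}q(\dd t)$. In the three models, this measure describes all subjects, the controls, and the cases at their event times, respectively. Fix $B\ge2$ and $\kappa>0$.

\begin{condition}
We have $|X|\le1$, $|\theta_0|\le B$ and $|\gamma_0\T Z|\le B$. In the linear model, $\E(Y^4\mid X,X^*,Z)\le B$. In the Cox model, $B^{-1}\le\lambda(t)\le B$, and $\lambda$ has Lipschitz constant at most $B$.
\end{condition}

\begin{condition}
We have $\int\min\{Q(S=1\mid t,Z),Q(S=-1\mid t,Z)\}\,\dd Q\ge\kappa$.
\end{condition}

\begin{condition}
There are a vector $\beta$ with $|\beta\T Z|\le1$ and a distribution $\nu$ on $[-2,2]$ with the following property under $Q$. Given $(t,Z)$ and $S=1$, the variable $X-\beta\T Z$ is stochastically larger than $\nu$, with a mean larger by at least $\kappa$. Given $(t,Z)$ and $S=-1$, it is stochastically smaller than $\nu$, with a mean smaller by at least $\kappa$.
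\end{condition}

\begin{remark}
Condition 2 says that $Z$ does not determine $S$. Condition 3 says that $S$ tracks $X$, and neither $\beta$ nor $\nu$ needs to be known. For $X\in\{-1,1\}$, it holds if $Q(X=s\mid t,Z,S=s)\ge(1+\kappa)/2$ for $s=\pm1$. The dependence of $(X,S)$ on $Z$ need not be smooth or sparse.
\end{remark}

\subsection{Balanced Update}

The natural choice of $w$ is a residual of $S$ given $(t,Z)$ under $Q$. It involves a nonparametric regression in $p$ dimensions, which even Phase I cannot estimate. We instead update a working model sequentially, so that its residuals become balanced against all candidates for $c_0$.

Let $\mathcal{L}$ be the set of vectors $u=(\gamma\T Z_1,\ldots,\gamma\T Z_N)$ with $\max_i|u_i|\le10B$. For $g=(u,s)$ with $u\in\mathcal{L}$ and $s\in\{0,1/N,\ldots,1-1/N\}$, let $g_i(t)$ equal $u_i$, $e^{u_i}$ and $e^{u_i}I(t\ge s)$ in the three models, respectively. Let $\Pi$ be the uniform distribution of $g$, and put
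\[
\zeta=(p/N)^{1/2},\qquad r_N=\zeta\log N.
\]
Let $\widetilde m_i(t)\in[0,1]$ be any working value of $Q(S=1\mid S\ne0,t,Z=Z_i)$, computed from $Z_1,\ldots,Z_N$ and the Phase I data of subjects $1,\ldots,i-1$. Starting from $D_0=0$, define
\begin{align}
f_i(t)&=\frac{\int g_i(t)\sinh\{\zeta D_{i-1}(g)\}\,\Pi(\dd g)}{\int\cosh\{\zeta D_{i-1}(g)\}\,\Pi(\dd g)},&
m_i(t)&=\Big[\widetilde m_i(t)+\frac{f_i(t)}{r_N}\Big]_0^1,\nonumber\\
w_i(t)&=|S_i|\{I(S_i=1)-m_i(t)\},&
D_i(g)&=D_{i-1}(g)+\int w_ig_i\,\dd q_i,\label{eq:rec}
\end{align}
where $[\,\cdot\,]_0^1$ is projection onto $[0,1]$. Set $\psi_i(\theta)=\int w_i(t)\rho_i(\theta,\dd t)$.

Call a subject \emph{eligible} if $S_i\neq0$ and, in the logistic model, $Y_i=1$. Other subjects have $\psi_i\equiv0$ and need not be measured. Let $R_i$ indicate selection into Phase II, and let $\phi_i$ be any working prediction of $\psi_i(\theta_0)$ from Phase I data.

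\begin{condition}
Given the whole cohort, the $R_i$ are independent Bernoulli variables whose probabilities $\pi_i$ are determined by Phase I data and satisfy $\sum_i\pi_i\le n$. For eligible subjects, $\pi_i\ge n/(B_1N)$ and $|\phi_i|\le B_1$, where $B_1$ is a constant.
\end{condition}

The \emph{balanced update estimator} $\overline\theta$ minimizes $|\widehat\Psi(\theta)|$ over $\Theta=[-2B,2B]$, where
\[
\widehat\Psi(\theta)=\frac1N\sum_i\Big\{\frac{R_i}{\pi_i}\psi_i(\theta)-\Big(\frac{R_i}{\pi_i}-1\Big)\phi_i\Big\}.
\]
Sums involving $\pi_i$ run over eligible subjects. The second term is the usual update, namely the difference between subsample and full-sample averages of a Phase I quantity. Define
\[
\sigma^2=\frac1{N^2}\sum_i\frac{1-\pi_i}{\pi_i}\{\psi_i(\theta_0)-\phi_i\}^2,\qquad
\widehat\sigma^2(\theta)=\frac1{N^2}\sum_iR_i\frac{1-\pi_i}{\pi_i^2}\{\psi_i(\theta)-\phi_i\}^2.
\]

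\begin{theorem}
Assume Conditions 1--4 under the linear, logistic or Cox model. Then
\[
\E(\overline\theta-\theta_0)^2\le C\Big(\frac1n+\frac{p\log^2N}{N}\Big),
\]
where $C$ depends only on $(B,B_1,\kappa)$. If in addition $n\to\infty$, $np\log^2N/N\to0$, and $n\sigma^2$ is bounded away from zero in probability, then
\[
\widehat\Psi'(\overline\theta)(\overline\theta-\theta_0)/\widehat\sigma(\overline\theta)\to_d\mathrm{N}(0,1).
\]
\end{theorem}

All proofs are given in the Appendix.

\begin{remark}
The ratio $p/n$ is unrestricted, and both $\widetilde m_i$ and $\phi_i$ may be misspecified. As in Theorem 1 of Zhou and Wong (2025), $\E\sigma^2$ is smallest when $\phi_i$ is the conditional expectation of $\psi_i(\theta_0)$ given the Phase I data. The proof also shows that $\widehat\Psi(\theta_0)/\widehat\sigma(\theta_0)\to_d\mathrm{N}(0,1)$ without Conditions 2 and 3. Confidence sets obtained by inverting this statistic do not rely on those two conditions for coverage.
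\end{remark}

\subsection{Optimal Update and Optimal Design}

We now ask, for the logistic model, whether another estimator or another design could do better. We work locally at a reference distribution under which the relevant covariates are categorical. The analyst must also adjust for many further covariates, whose joint effect is small but unknown.

Let $P_*$ be a distribution of $(Y,X,X^*,W)$ on a finite product set, with every cell having positive probability. Here $W$ is a stratum variable, and $X$ takes at least two values in $[-1,1]$. Suppose that $\mathrm{logit}\,P_*(Y=1\mid X,X^*,W)=\theta_*X+\alpha_W$, with $0<|\theta_*|<B$ and $|\alpha_W|<B$.

Let $\varepsilon_N\to0$ with $\varepsilon_N\ge(\log N)^{-1/3}$, and let $Z$ include the indicators of $W$. Define $\mathcal{N}_N$ to be the set of distributions of $(Y,X,X^*,Z)$ that satisfy the logistic model and Condition 1 and are within total variation distance $\varepsilon_N$ of some extension of $P_*$ in which $Z$ is independent of $(Y,X,X^*)$ given $W$.

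For each Phase I cell, let $\cv_y(j,\omega)$ be the coefficient of variation of $e^{(1-2y)\theta_*X}$ given $(Y,X^*,W)=(y,j,\omega)$ under $P_*$. Let $\mu_y(j,\omega)=\E_*(X\mid Y=1-y,X^*=j,W=\omega)$. Define
\begin{equation}
\Sigma^*=\min_{y,\,\omega,\,j\ne j'}\bigg\{\frac{\cv_y(j,\omega)+\cv_y(j',\omega)}{\mu_y(j,\omega)-\mu_y(j',\omega)}\bigg\}^2,\label{eq:bound}
\end{equation}
and assume that it is finite.

Suppose that the minimum is attained at $(1,\omega,j,j')$. If it is attained at $y=0$, interchange cases and controls, which changes the sign of the coefficient. We specify the \emph{optimal balanced update} by
\begin{gather*}
S=I(W=\omega)\{I(X^*=j)-I(X^*=j')\},\qquad\widetilde m_i=P_*(S=1\mid S\ne0,Y=0),\\
\phi_i=w_iY_i\,\E_*(e^{-\theta_*X}\mid Y=1,S=S_i),
\end{gather*}
with $\Theta$ a sufficiently small fixed interval around $\theta_*$. Cases with $S=1$ and $S=-1$ are sampled with a constant probability within each group. The two expected sample sizes are proportional to $\cv_1(j,\omega)$ and $\cv_1(j',\omega)$ and sum to $n-n^{2/3}$. Sampling stops if $n$ measurements are reached.

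\begin{theorem}
Let $p\to\infty$ with $p^\eta\le n\le p^{1-\eta}$, $N\le p^A$ and $np\log^2N/N\to0$, for some fixed $\eta,A>0$.
\begin{enumerate}
\item[(a)] Taking the infimum over all designs of size $n$ and all estimators $\widehat\theta$, we have
\[
\lim_{M\to\infty}\liminf_{p\to\infty}\ \inf\ \sup_{P\in\mathcal{N}_N}\E_P\min\{n(\widehat\theta-\theta_0)^2,M\}\ge\Sigma^*.
\]
\item[(b)] The optimal balanced update satisfies $n^{1/2}(\overline\theta-\theta_0)\to_d\mathrm{N}(0,\Sigma^*)$ along every sequence of distributions in $\mathcal{N}_N$. Hence equality holds in (a).
\end{enumerate}
\end{theorem}

\begin{remark}
The bound applies to likelihood-based and imputation estimators as well as update estimators, and to matched and multiwave designs as well as Bernoulli designs. An optimal design measures only cases or only controls. The extra covariates cannot be ignored in (b), because $\varepsilon_N$ is much larger than $n^{-1/2}$.
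\end{remark}

\subsection{Other Links and Necessity of the Assumptions}

Consider the binary model $P(Y=1\mid X,X^*,Z)=H(\theta_0X+\gamma_0\T Z)$, where $H$ is a strictly increasing, real-analytic distribution function. Let $\mathcal{P}(H)$ be the set of distributions in this model that satisfy Conditions 1--3 with $X^*=S$, $q=(1-Y)\delta_0$, $B=2$ and $\kappa=\{1-H(1)\}/4$. For a class $\mathcal{P}$, write
\[
\mathcal{R}(\mathcal{P},t)=\inf\sup_{P\in\mathcal{P}}P(|\widehat\theta-\theta_0|\ge t),
\]
where the infimum is again over all designs of size $n$ and all estimators.

Let $O=H/(1-H)$. Define the \emph{degree} of $H$ to be the smallest $k\ge0$ for which
\begin{equation}
O(u)\{be^{\lambda u}-P_1(u)\}=ae^{\lambda u}-P_0(u),\qquad u\in\mathbb{R},\label{eq:deg}
\end{equation}
holds for some complex $\lambda\ne0$, some complex $(a,b)\ne(0,0)$, and some complex polynomials $P_0,P_1$ of degree at most $k$. The degree is infinite if there is no such $k$. In the next two theorems, $p\to\infty$ and $p\le N\le p^A$ for an arbitrary fixed $A$.

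\begin{theorem}
\begin{enumerate}
\item[(a)] The degree of $H$ is zero if and only if $H$ is logistic up to location and scale. The probit and complementary log-log links have infinite degree.
\item[(b)] If $H$ has degree at least $\ell\ge1$ and $n\le p^{\ell/(\ell+1)}/\log^2p$, then there is a constant $C=C(H,\ell)$ such that
\[
\liminf\mathcal{R}\{\mathcal{P}(H),(\log p)^{-C}\}\ge1/2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $n=p^{0.9}$ and $N=p^3$. The logistic coefficient can be estimated at rate $n^{-1/2}$, while no design gives any polynomial rate for the probit coefficient. The distributions in the proof can be chosen so that $P(X^*=X)\ge0.99$. The complementary log-log model is the Cox model observed at a single inspection time, so Theorem 1 does not extend from right censoring to general interval censoring.
\end{remark}

\begin{theorem}
Let $H$ be the logistic link.
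\begin{enumerate}
\item[(a)] Let $\mathcal{P}'$ be defined as $\mathcal{P}(H)$, except that the model is required to hold only given $(X,Z)$. If $n\le p^{1/2}/\log^2p$, then $\liminf\mathcal{R}\{\mathcal{P}',(\log p)^{-3}\}\ge1/2$.
\item[(b)] If $n\le p^{1-\eta}$ for a fixed $\eta\in(0,1)$, then $\liminf\mathcal{R}\{\mathcal{P}(H),(p^{1-\eta}/N)^{1/2}\}\ge1/2$.
\end{enumerate}
\end{theorem}

By part (a), the exclusion restriction cannot be dropped. By part (b), the requirement that $N$ exceed $np$ for root-$n$ estimation cannot be weakened by any power of $p$.

\subsection{Algorithm and Example}

The procedure has four steps.
\begin{enumerate}
\item Code the auxiliary variable as $S$, and choose a working model $\widetilde m$.
\item Run the recursion (\ref{eq:rec}) once through the Phase I sample.
\item Draw the Phase II sample from the eligible subjects.
\item Minimize $|\widehat\Psi|$ over the scalar $\theta$, and use $\widehat\sigma(\overline\theta)/|\widehat\Psi'(\overline\theta)|$ as the standard error.
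\end{enumerate}

To illustrate (\ref{eq:bound}), take one stratum, $X,X^*\in\{0,1\}$ and $\theta_*=\log2$. Among controls, let the two values of $X^*$ be equally likely, and let $X=1$ with probability $0.8$ when $X^*=1$ and $0.2$ when $X^*=0$. The corresponding probabilities among cases are $8/9$ and $1/3$. Both coefficients of variation for cases equal $\sqrt2/5$, and the expression in (\ref{eq:bound}) equals $8/9$ for $y=1$ and $1$ for $y=0$. Thus $\Sigma^*=8/9$, attained by measuring equal numbers of cases at the two values of $X^*$.

For comparison, let $\psi$ be the influence function of the ordinary log odds ratio, with no covariates to adjust for. As $N/n\to\infty$, its optimal update under the best allocation has variance $\{\E\,\mathrm{sd}(\psi\mid Y,X^*)\}^2=(1.6+1.2\sqrt2)^2\approx10.9$. The difference arises because that influence function does not use the exclusion restriction.

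\section{Discussion}

With a fixed number of covariates, an update improves the constant in the variance. When $p$ exceeds $n$, Phase I can make root-$n$ estimation possible. Whether it does depends on the exclusion restriction and on the exact form of the link. In particular, logistic and probit regression, which usually behave alike, can require very different numbers of expensive measurements.

Our results concern statistical rather than computational efficiency. The recursion (\ref{eq:rec}) contains integrals in up to $p$ dimensions, and we do not claim that they can be evaluated in polynomial time. We have not studied finite-sample performance. The exact bound is proved only for the logistic model at categorical reference distributions, and we do not claim that the Phase I term in Theorem 1 is sharp for the linear or Cox model. The efficiency bound for the Cox model, and the extension to several expensive covariates, remain open.

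\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $c$ and $C$ are positive constants that do not depend on $(n,N,p)$.

\begin{proof}[Proof of Theorem 1]
\emph{Step 1: balance.} Because $m_i$ is a projection onto $[0,1]$, every $v\in[0,1]$ satisfies $(\widetilde m_i+f_i/r_N-m_i)(v-m_i)\le0$. Hence
\begin{equation}
f_i(v-m_i)\le r_N(m_i-\widetilde m_i)(v-m_i)\le\frac{r_N}2\{(v-\widetilde m_i)^2-(m_i-\widetilde m_i)^2\}.\label{eq:proj}
\end{equation}
Taking $v=I(S_i=1)$ gives $f_iw_i\le r_N/2$.

Let $\Phi_i=\log\int\cosh\{\zeta D_i(g)\}\Pi(\dd g)$. For bounded $b$, we have $\cosh(a+b)\le(1+Cb^2)\cosh a+b\sinh a$. Since $|D_i-D_{i-1}|\le C$ and $\zeta\le1$, summing the increments of $\Phi_i$ gives
\begin{equation}
0\le\Phi_N\le CN\zeta^2+\zeta\sum_i\int f_iw_i\,\dd q_i\le Cp\log N.\label{eq:pot}
\end{equation}
We now use the volume argument of Blum and Kalai (1999). Fix $g=(u,s)$. The set $\{(1-1/N)u+u'/N:u'\in\mathcal{L}\}\times\{s\}$ has $\Pi$-probability at least $N^{-p-1}$, because $\mathcal{L}$ is convex and has dimension at most $p$. On this set, $D_N$ differs from $D_N(g)$ by at most $C$. Thus $\zeta\{|D_N(g)|-C\}\le\Phi_N+\log2+(p+1)\log N$, and
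\begin{equation}
\sup_g|D_N(g)|\le CNr_N.\label{eq:bal}
\end{equation}

For $|h|\le3B$, let $\overline c_h(t,z)=\int c_h(t,\beta\T z+x,z)\nu(\dd x)$. In the linear and logistic models, $\overline c_h(t,Z_i)$ is a bounded multiple of $g_i(t)$ for one $g$. In the Cox model, $1/\lambda(t)$ is within $C/N$ of a step function $\sum_sb_sI(t\ge s)$ on the grid, with $\sum_s|b_s|\le C$. In all three cases, (\ref{eq:bal}) yields
\begin{equation}
\sup_{|h|\le3B}\Big|\frac1N\sum_i\int w_i\overline c_h(t,Z_i)\,q_i(\dd t)\Big|\le Cr_N.\label{eq:bal2}
\end{equation}

\emph{Step 2: the full-cohort equation.} Let $\Psi=N^{-1}\sum_i\psi_i$. Let $\mathcal{F}_i$ be generated by $Z_1,\ldots,Z_N$ and the complete data of subjects $1,\ldots,i$, so that $m_i$ is $\mathcal{F}_{i-1}$-measurable. Put $M_i(h)=\psi_i(\theta_0+h)-\int w_i\overline c_h\,\dd q_i$. By (\ref{eq:id}),
\[
\E\{M_i(h)\mid\mathcal{F}_{i-1}\}=\E\Big[\int w_i\{c_h(t,X_i,Z_i)-\overline c_h(t,Z_i)\}q_i(\dd t)\,\Big|\,\mathcal{F}_{i-1}\Big].
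\]
This is zero at $h=0$. For $h\ne0$ and $|x|\le3$, the function $c_h$ is monotone in $x$, with a derivative of absolute value at least $c|h|$. The direction depends only on the model and on the sign of $h$. Also, $w_iS_i\ge0$. Condition 3 therefore implies that these conditional expectations have the same sign for all $i$, with absolute values at least
\[
c\kappa|h|\,\E\Big(\int|w_i|\,\dd q_i\,\Big|\,\mathcal{F}_{i-1}\Big)\ge c\kappa|h|\,\chi(Z_i),\qquad
\chi(Z)=\E\Big\{\int\min_{s=\pm1}Q(S=s\mid t,Z)q(\dd t)\,\Big|\,Z\Big\}.
\]
By Condition 2, the average of the $\chi(Z_i)$ has mean at least $\kappa$. Its variance is at most $1/N$.

The centered $M_i(h)$, and their derivatives in $h$, are martingale differences with bounded second moments. On a fixed interval, $\sup|F|^2\le C\int(F^2+F'^2)$. Hence the supremum over $h$ of the average of the centered $M_i(h)$ has second moment at most $C/N$. Together with (\ref{eq:bal2}), this gives a variable $\Xi$ with $\E\Xi^2\le Cr_N^2$ and
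\begin{equation}
|\Psi(\theta_0)|\le\Xi,\qquad|\Psi(\theta)|\ge c|\theta-\theta_0|-\Xi\quad(\theta\in\Theta).\label{eq:sep}
\end{equation}
The bound on $\Psi(\theta_0)$ uses only Condition 1, since $\overline c_0=c_0$.

\emph{Step 3: sampling.} Given the cohort, $\widehat\Psi-\Psi=N^{-1}\sum_i(R_i/\pi_i-1)(\psi_i-\phi_i)$ is a sum of independent centered terms. By Condition 4 and the same inequality for suprema,
\[
\E\sup_\Theta|\widehat\Psi-\Psi|^2+\E\sup_\Theta|\widehat\Psi'-\Psi'|^2\le C/n.
\]
Since $|\widehat\Psi(\overline\theta)|\le|\widehat\Psi(\theta_0)|$, (\ref{eq:sep}) gives $c|\overline\theta-\theta_0|\le2\Xi+2\sup_\Theta|\widehat\Psi-\Psi|$. This proves the risk bound.

For the second assertion, $|\Psi''|\le C$. Applying (\ref{eq:sep}) at a small fixed distance from $\theta_0$ shows that $|\Psi'(\theta_0)|\ge c/2$ with probability tending to one. It follows that $\widehat\Psi$ has a root with probability tending to one, and
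\begin{equation}
\overline\theta-\theta_0=-\widehat\Psi(\theta_0)/\{\Psi'(\theta_0)+o_p(1)\},\qquad\Psi(\theta_0)=o_p(n^{-1/2}).\label{eq:lin}
\end{equation}
Given the cohort, the terms of $(\widehat\Psi-\Psi)(\theta_0)$ have total variance $\sigma^2$, and their fourth moments sum to $O_p(n^{-3})=o_p(\sigma^4)$. Lyapunov's theorem gives $\widehat\Psi(\theta_0)/\sigma\to_d\mathrm{N}(0,1)$. Finally, $\widehat\sigma^2(\theta_0)$ has conditional mean $\sigma^2$ and conditional variance $O_p(n^{-3})$, and $|\psi_i'|\le C$ gives $\widehat\sigma(\overline\theta)-\widehat\sigma(\theta_0)=o_p(n^{-1/2})$. The result follows from (\ref{eq:lin}).
\end{proof}

The lower bounds use a common construction. A \emph{kernel} $K(v,x\mid\xi)$ is a probability mass function on a fixed finite product set for each $\xi\in\mathbb{R}$. Here $v$ is the discrete part of the Phase I record, and $K(v\mid\xi)$ denotes its marginal. In the experiment $\mathcal{E}(K)$, draw $G\sim\mathrm{N}(0,I_d)$ and independent uniform unit vectors $U_1,\ldots,U_N\in\mathbb{R}^d$. Then draw $(V_i,X_i)$ independently from $K(\cdot\mid\xi_i)$, where $\xi_i=G\T U_i$. A design observes every $(U_i,V_i)$ and at most $n$ of the $X_i$. Below, expectations involving $\xi$ are under the standard normal density $\varphi$.

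\begin{lemma}
Fix $\ell\ge1$ and $C_0$, and let $a>0$ and $0\le\varepsilon\le1$. Suppose that $K=K_0$ and $K=K_1$ satisfy
\[
K(v,x\mid\xi)\ge1/C_0,\qquad|\partial_\xi^jK(v,x\mid\xi)|\le C_0,\qquad|\partial_\xi^jK(v\mid\xi)|\le C_0\varepsilon\qquad(1\le j\le\ell).
\]
Suppose that $J=K_1-K_0$ satisfies $|J(v,x\mid\xi)|\le a$, $|J(v\mid\xi)|\le a\varepsilon$, and $\E\{\xi^jJ(v,x\mid\xi)\}=0$ for $0\le j<\ell$. Then, for every design of size $n\le N$, the total variation distance between the observed data in $\mathcal{E}(K_0)$ and $\mathcal{E}(K_1)$ is at most
\[
Ca\Big(\frac{\log N}d\Big)^{\ell/2}\{(n+N\varepsilon^2)\log N\}^{(\ell+1)/2}+\frac1N.
\]
\end{lemma}

\begin{proof}
We have $P(|U_1\T U_2|>t)\le2e^{-dt^2/2}$ (Ball, 1997). Thus $\max_{i\ne j}|U_i\T U_j|\le\mu\equiv(6\log N/d)^{1/2}$, except with probability $1/N$. Condition on such $U_i$ and on the randomization of the design. We may assume that exactly $n$ subjects are measured.

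Let $K_t=K_0+tJ$. Given $G$, a data set compatible with the design has probability $\prod_iL_i(\xi_i)$, where $L_i=K_t(v_i,x_i\mid\cdot)$ if subject $i$ is measured and $L_i=K_t(v_i\mid\cdot)$ otherwise. Define $J_i$ from $J$ in the same way. For an event $\mathcal{A}$,
\[
\frac{\dd}{\dd t}P_t(\mathcal{A})=\sum_{\text{data in }\mathcal{A}}\sum_i\E_G\Big\{J_i(\xi_i)\prod_{j\ne i}L_j(\xi_j)\Big\}.
\]
Put
\[
\widetilde J(\cdot\mid\xi)=\frac1{\varphi(\xi)}\int_\xi^\infty\frac{(y-\xi)^{\ell-1}}{(\ell-1)!}J(\cdot\mid y)\varphi(y)\,\dd y.
\]
By the moment conditions, $\int_\xi^\infty$ can be replaced by $-\int_{-\infty}^\xi$. Using the form that integrates away from the origin gives $|\widetilde J(v,x\mid\xi)|\le Ca$ and $|\widetilde J(v\mid\xi)|\le Ca\varepsilon$. Integration by parts gives $\E(JF)=\E(\widetilde JF^{(\ell)})$ for bounded $F$ with $\ell$ bounded derivatives.

Apply this identity to $\xi_i$, holding fixed the component of $G$ orthogonal to $U_i$. The $i$th term above becomes
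\[
\E_G\Big\{\widetilde J_i(\xi_i)\Big(\sum_{j\ne i}U_i\T U_j\,\partial_{\xi_j}\Big)^\ell\prod_{j\ne i}L_j(\xi_j)\Big\}.
\]
Write $s_i^{(0)}=\widetilde J_i/(aL_i)$ and $s_i^{(r)}=L_i^{(r)}/L_i$ for $r\ge1$. After expanding the power, the derivative of $P_t(\mathcal{A})$ is a sum of a bounded number of terms $\ell!\,a\mu^\ell\,\E_t(I_{\mathcal{A}}F)$. Each $F$ is a form
\[
F=\sum_{i_1,\ldots,i_k\text{ distinct}}b_{i_1\cdots i_k}\,s_{i_1}^{(r_1)}\cdots s_{i_k}^{(r_k)}
\]
of degree $k\le\ell+1$, with nonrandom coefficients bounded by one.

To bound $F$, condition on $G$. Reveal $V_1,\ldots,V_N$ and then the $n$ measurements, one at a time. At each step, evaluate $s_i^{(r)}$ from what has been revealed about subject $i$, with value zero before $V_i$ is revealed. Only one subject changes at each step, and that subject is determined by the past. The increments of $s_i^{(r)}$ have conditional mean zero, because both differentiation and $J\mapsto\widetilde J$ commute with marginalization. They are bounded by $C\varepsilon$ in the first $N$ steps and by $C$ in the last $n$.

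Consequently $F$ is a martingale. Its increment on subject $i$ is a sum of $k$ terms, each of which is an increment of some $s_i^{(r)}$ times a form of degree $k-1$ in the other subjects. Let $m=\max(2,\log N)$. The $L_m$ norm of a maximum of $N$ variables is at most $e$ times their largest $L_m$ norm. Also, martingale differences $d_j$ satisfy $\|\sum_jd_j\|_m^2\le(m-1)\sum_j\|d_j\|_m^2$ (Rio, 2009). Induction on $k$ gives, at every step,
\[
\|F\|_m\le\{C(n+N\varepsilon^2)\log N\}^{k/2}.
\]
Integrating over $t\in[0,1]$ completes the proof.
\end{proof}

We next embed these experiments in the regression models. Let $\delta=1/\log N$ and $L=2(\log N)^{1/2}$. Let $\overline\xi$ be a smooth odd function of $\xi$ that equals $\xi$ on $[-L,L]$, satisfies $|\overline\xi|\le\min(|\xi|,2L)$, and has derivatives bounded uniformly in $N$. Then $\delta\overline\xi=O\{(\log N)^{-1/2}\}$ uniformly.

Suppose that a kernel has $P(Y=1\mid X,X^*,\xi)=H(\theta X+\alpha+\delta\overline\xi)$. Given $G$, condition each $U_i$ on $|G\T U_i|\le L$, and let $Z=(1,U\T)\T$ and $d=p-1$. The subjects are then independent draws from the binary model with $\gamma_0=(\alpha,\delta G\T)\T$ and $|\gamma_0\T Z|\le|\alpha|+o(1)$. The conditioning changes $\mathcal{E}(K)$ by at most $P(\max_i|\xi_i|>L)\le2/N$ in total variation. Up to this error, $\mathcal{E}(K)$ is a mixture of distributions in the model with coefficient $\theta$.

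\begin{proof}[Proof of Theorem 2]
\emph{Part (a), Step 1: a least favorable direction.} Write $\varsigma_y=1-2y$. For fixed $(y,\omega)$, the intervals $\mu_y(j,\omega)\pm\cv_y(j,\omega)/\sqrt{\Sigma^*}$ intersect pairwise by (\ref{eq:bound}), so they have a common point $k_{y\omega}$.

We now work conditionally on $(X^*,W)=(j,\omega)$ and suppress these indices. Let $p_y=P_*(Y=y)$, and define
\[
e_y(x)=\frac{e^{\varsigma_y\theta_*x}}{\E_*(e^{\varsigma_y\theta_*X}\mid Y=y)},\qquad
g(y,x)=\frac{\varsigma_y(k_y-\mu_y)}{\cv_y^2}\{e_y(x)-1\}.
\]
The logistic model gives $\E_*\{Xe_y(X)\mid Y=y\}=\mu_y$. Also, given $Y=y$,
\begin{equation}
\E_*g=0,\qquad\E_*(ge_y)=\varsigma_y(k_y-\mu_y),\qquad\E_*g^2\le1/\Sigma^*.\label{eq:score}
\end{equation}

\emph{Step 2: a path in the model.} Let $\theta=\theta_*+\tau$ with $|\tau|\le(M/4n)^{1/2}$. This bound is smaller than any power of $\delta$ for large $p$. In each stratum, put $u=\alpha(\theta)+\delta(\theta)\overline\xi$ and $C_y(\theta)=\E e^{-\varsigma_yu}$. Choose $\alpha(\theta)$ and $\delta(\theta)$ so that
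\[
\alpha(\theta_*)=\alpha_\omega,\qquad\delta(\theta_*)=\delta,\qquad C_y(\theta)=C_y(\theta_*)e^{\varsigma_yk_y\tau}\quad(y=0,1).
\]
This is possible because $\log C_y=-\varsigma_y\alpha(\theta)+\Lambda\{\delta(\theta)\}$, where $\Lambda(t)=\log\E e^{t\overline\xi}$ has $\Lambda'(t)\asymp t$ for small $t>0$. We obtain $\alpha(\theta)-\alpha_\omega=O(\tau)$, $\delta(\theta)-\delta=O(\tau/\delta)$ and $C_0C_1-1\asymp\delta^2$.

Choose $b(x)$, supported on two points, with $\sum_xb(x)=0$ and $\sum_xb(x)e^{\theta_*x}=p_1$. At $\theta_*$, define
\[
K_*(0,x\mid\xi)=P_*(0,x)+(e^{-u}-e^{-\alpha_\omega})b(x),\qquad K_*(1,x\mid\xi)=e^{\theta_*x+u}K_*(0,x\mid\xi).
\]
This kernel has marginal $p_y$ and converges uniformly to $P_*$. Let $Q_*=\E K_*(\cdot\mid\xi)$, and put
\[
Q_\theta(y,x)=Q_*(y,x)+\tau g(y,x)P_*(y,x)+t_y(\theta)b(x),
\]
where $t_y(\theta)$ is determined by
\begin{equation}
\sum_xQ_\theta(y,x)e^{\varsigma_y\theta x}=C_y(\theta)p_{1-y}.\label{eq:mom}
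\end{equation}
The coefficient of $t_y$ in this equation is bounded away from zero because $\theta_*\ne0$. Since $Q_*$ satisfies (\ref{eq:mom}) at $\theta_*$, we have $t_y(\theta_*)=0$. Differentiating (\ref{eq:mom}) and using (\ref{eq:score}) and $Q_*\to P_*$ shows that $t_y'(\theta)\to0$ uniformly.

Now define
\begin{gather*}
b_\theta(x)=\frac{C_1Q_\theta(0,x)-e^{-\theta x}Q_\theta(1,x)}{C_0C_1-1},\\
K_\theta(0,x\mid\xi)=Q_\theta(0,x)+(e^{-u}-C_0)b_\theta(x),\qquad K_\theta(1,x\mid\xi)=e^{\theta x+u}K_\theta(0,x\mid\xi).
\end{gather*}
By (\ref{eq:mom}), $\sum_xb_\theta(x)=0$ and $\sum_xb_\theta(x)e^{\theta x}=p_1$. Direct substitution gives
\[
\sum_xK_\theta(y,x\mid\xi)=p_y,\qquad\E K_\theta(\cdot\mid\xi)=Q_\theta,\qquad b_{\theta_*}=b.
\]
Hence $b_\theta-b=O(\tau/\delta^2)$ and $K_\theta-K_*=O(\tau/\delta^2)$ uniformly. In particular, $K_\theta$ is positive, is logistic with coefficient $\theta$, and is within $O\{(\log N)^{-1/2}\}$ of $P_*$.

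Give $(X^*,W)$ its distribution under $P_*$. Let $Z$ consist of the stratum indicators and their products with $U$, padded with zeros, so that $d\asymp p$. The embedding then produces distributions in $\mathcal{N}_N$.

\emph{Step 3: the information bound.} Let $K_\theta^\circ=K_*+Q_\theta-Q_*$. The difference $K_\theta-K_\theta^\circ$ has mean zero in $\xi$, has zero Phase I marginal, and is $O(n^{-1/2}\log^2N)$. By Lemma 1 with $\ell=1$ and $\varepsilon=0$, the distance between $\mathcal{E}(K_\theta)$ and $\mathcal{E}(K_\theta^\circ)$ is $O\{(n/p)^{1/2}\log^4N+1/N\}=o(1)$, uniformly in $\theta$ and in the design.

In $\mathcal{E}(K_\theta^\circ)$, reveal $G$ as well. The distribution of the Phase I data does not depend on $\theta$. Since $K_\theta^\circ\to P_*$ and $\partial_\theta K_\theta^\circ\to gP_*$ uniformly, (\ref{eq:score}) shows that each measurement has conditional Fisher information at most $1/\Sigma^*+o(1)$, whichever subject is chosen.

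The van Trees inequality bounds the Bayes mean squared error from below by the reciprocal of the sum of the average Fisher information and the information of the prior (Gill and Levit, 1995). A squared-cosine prior on our interval for $\tau$ has information $Cn/M$. Thus $n$ times the Bayes risk is at least $\{1/\Sigma^*+C/M+o(1)\}^{-1}$. Projecting $\widehat\theta$ onto the interval makes its loss $n(\widehat\theta-\theta)^2$ no larger than the original truncated loss, and in particular no larger than $M$. The bound therefore transfers to $\mathcal{E}(K_\theta)$ with error $o(1)$. Letting $M\to\infty$ proves (a).

\emph{Part (b).} Take any sequence in $\mathcal{N}_N$. The conditional distribution of $(Y,X,X^*)$ given $Z$ is within $2\varepsilon_N$ of $P_*(\cdot\mid W)$ on average. Comparing odds ratios at a value of $Z$ where the distance is at most $2\varepsilon_N$ shows that $\theta_0\to\theta_*$. Let $\widetilde w=|S|\{I(S=1)-\widetilde m\}$ and $m^*(Z)=P(S=1\mid S\ne0,Y=0,Z)$. Then
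\[
\E[|S|(1-Y)\{m^*(Z)-\widetilde m\}^2]\le\E\big|\E\{(1-Y)\widetilde w\mid Z\}\big|\le C\varepsilon_N.
\]
By (\ref{eq:pot}), $\E\sum_i(1-Y_i)f_iw_i\ge-CN\zeta$. In this expectation, $I(S_i=1)$ may be replaced by $m^*(Z_i)$. Applying (\ref{eq:proj}) with $v=m^*(Z_i)$ gives
\[
\frac1N\E\sum_i(1-Y_i)(w_i-\widetilde w_i)^2\le C\varepsilon_N+\frac C{\log N}.
\]
The same bound holds with $Y_i$ in place of $1-Y_i$, since the odds are at most $e^{2B}$.

It follows that $\Psi$ and $\Psi'$ converge uniformly in probability to $\Psi_*(\theta)=\E_*(\widetilde wYe^{-\theta X})$ and its derivative. The quantity $F=\E_*\{|\widetilde w|Ye^{-\theta_*X}I(S=s)\}$ is the same for $s=1$ and $s=-1$, by (\ref{eq:id}) and the choice of $\widetilde m$. Write $\cv_s$, $\mu_s$ and $n_s$ for the quantities and expected sample sizes of the two sampled cells. Then
\[
\Psi_*(\theta_*)=0,\qquad\Psi_*'(\theta_*)=-F(\mu_1-\mu_{-1}),
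\]
and
\[
n\sigma^2=F^2\sum_{s=\pm1}\frac{n\,\cv_s^2}{n_s}+o_p(1)\to_pF^2(\cv_1+\cv_{-1})^2.
\]
Choose $\Theta$ so that $\Psi_*'$ does not vanish on it. Then $\overline\theta$ is consistent. Since $\Psi(\theta_0)=O_p(r_N)$ under Condition 1 alone, (\ref{eq:lin}) and the central limit argument following it apply. The limit of $n$ measurements is reached with probability tending to zero. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Part (a).} The factor in braces in (\ref{eq:deg}) is not identically zero, since otherwise $a=b=0$. If the degree is zero, then $O$ is a nonconstant M\"obius transformation of $e^{\lambda u}$. As $O$ has limits $0$ and $\infty$ at $-\infty$ and $\infty$, the function $e^{\lambda u}$ also has two distinct limits, which must be $0$ and $\infty$. The transformation therefore preserves $\{0,\infty\}$, so $O(u)=Ce^{\pm\lambda u}$ and $H$ is logistic. The converse is immediate.

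A nonzero function $be^{\lambda u}-P_1(u)$ has modulus at least $e^{-Cu}$ along some sequence $u\to\infty$. Finite degree thus implies $\liminf_{u\to\infty}u^{-1}\log O(u)<\infty$. This fails for the probit and complementary log-log links.

\emph{Part (b), Step 1: an algebraic fact.} Write $H_1=H$ and $H_0=1-H$. We claim that there is a finite set $\mathcal{X}\subset[-1,1]$, containing $\pm1$, with the following property. If functions $a,b$ and polynomials $A_x,B_x$ of degree less than $\ell$ satisfy
\begin{equation}
\{A_x(u)-a(u)\}H_0(x+u)+\{B_x(u)-b(u)\}H_1(x+u)=0\qquad(x\in\mathcal{X},\ u\in\mathbb{R}),\label{eq:fe}
\end{equation}
then $A_x=a$ and $B_x=b$ for all $x\in\mathcal{X}$.

Let $\mathcal{M}(\mathcal{X})$ be the space of pairs $(a,b)$ for which such polynomials exist. The equations at $x=\pm1$ determine $(a,b)$ linearly from four polynomials, so this space is finite-dimensional and consists of analytic functions. It decreases as $\mathcal{X}$ grows, and hence equals $\mathcal{M}\equiv\mathcal{M}([-1,1])$ for some finite $\mathcal{X}$.

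The function $O$ is not rational, because its limits at $\pm\infty$ differ. Hence the functions $u^j$ and $u^jO(x+u)$, $j<\ell$, are linearly independent. It follows that $A_x$ and $B_x$ are determined by $(a,b)$, and inversion of a Gram matrix shows that their coefficients are smooth in $x$. Applying $\partial_u-\partial_x$ to (\ref{eq:fe}) shows that $\mathcal{M}$ is closed under differentiation. So is its subspace $\mathcal{M}_0$ of pairs of polynomials of degree less than $\ell$.

Suppose that $\mathcal{M}\ne\mathcal{M}_0$. Then differentiation has an eigenvector $(a,b)$, with some eigenvalue $\lambda$, in the complexification of $\mathcal{M}/\mathcal{M}_0$. If $\lambda=0$, then $a$ and $b$ are polynomials. Because $O$ is not rational, (\ref{eq:fe}) at $x=0$ forces $(a,b)\in\mathcal{M}_0$, a contradiction. If $\lambda\ne0$, then $(a,b)$ equals a nonzero constant vector times $e^{\lambda u}$, modulo $\mathcal{M}_0$. Then (\ref{eq:fe}) at $x=0$ shows that $H$ has degree less than $\ell$, again a contradiction. Thus $\mathcal{M}=\mathcal{M}_0$, and the claim follows from uniqueness.

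\emph{Step 2: perturbations invisible in Phase I.} Let $S=\pm1$ with equal probabilities. Let $f_s$ be a positive mass function on $\mathcal{X}$, with $f_s(s)$ close enough to one, and put $p_s=\sum_xf_s(x)H(x)$. For $(\theta,u)$ near $(1,0)$, obtain $f_s(\cdot;\theta,u)$ from $f_s$ by moving mass between $-1$ and $1$ so that $\sum_xf_s(x;\theta,u)H(\theta x+u)=p_s$.

For $z\in\mathcal{X}\setminus\{\pm1\}$, let $v_z(\cdot;\theta,u)$ be the signed measure on $\{-1,z,1\}$ that has unit mass at $z$ and annihilates both $H_0(\theta x+u)$ and $H_1(\theta x+u)$. It is analytic in $(\theta,u)$ for $\theta>0$. Let $T_z(\theta,u)$ be the vector with entries
\[
u^jv_z(x;\theta,u)H_y(\theta x+u),\qquad x\in\mathcal{X}\setminus\{-1\},\quad y\in\{0,1\},\quad0\le j<\ell.
\]
Consider a vector orthogonal to $T_z(1,u)$ for all $z$ and all $u$ in an interval. By analyticity, it is orthogonal for all $u$. Its entries define polynomials $A_x,B_x$, with $A_{-1}=B_{-1}=0$, such that every $v_z$ annihilates $x\mapsto A_x(u)H_0(x+u)+B_x(u)H_1(x+u)$. This function of $x$ must then lie in the span of $H_0(x+u)$ and $H_1(x+u)$, which is (\ref{eq:fe}). By Step 1, the vector is zero.

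Fix a smooth, nonnegative, nonzero function $\chi$ supported in $[-1,1]$, and put
\[
\Gamma(\theta,\delta)=\sum_z\E\{\chi(\xi)T_z(\theta,\delta\xi)T_z(\theta,\delta\xi)\T\}.
\]
We have shown that $\det\Gamma(1,\delta)>0$ for $\delta\ne0$. This determinant is analytic at $\delta=0$, so it is at least $c\delta^{k}$ for some integer $k$ and all small $\delta>0$. Because $\Gamma$ is bounded and Lipschitz in $\theta$,
\begin{equation}
\|\Gamma(1+\tau,\delta)^{-1}\|\le C\delta^{-k}\qquad(0\le\tau\le\delta^{k+1}).\label{eq:gram}
\end{equation}

\emph{Step 3: two hypotheses.} Let $\tau=\delta^{k+1}$, $\theta=1+\tau$ and $u=\delta\overline\xi$. Given $S=s$, let $K_0(y,x\mid\xi)=f_s(x;1,u)H_y(x+u)$. Let $t_s$ be the vector, indexed as $T_z$, with entries
\[
\E[(\delta\xi)^j\{K_0(y,x\mid\xi)-f_s(x;\theta,u)H_y(\theta x+u)\}]=O(\tau).
\]
Define
\[
K_1(y,x\mid\xi)=\Big\{f_s(x;\theta,u)+\chi(\xi)\sum_zv_z(x;\theta,u)\,T_z(\theta,u)\T\Gamma(\theta,\delta)^{-1}t_s\Big\}H_y(\theta x+u).
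\]
By (\ref{eq:gram}), the added term and its first $\ell$ derivatives in $\xi$ are $O(\tau\delta^{-k})=o(1)$. Both kernels have $P(Y=1\mid S=s,\xi)=p_s$. Since $u=\delta\xi$ on the support of $\chi$, their moments of order less than $\ell$ agree for $x\ne-1$ by construction. They then agree for $x=-1$ by subtraction.

Both kernels converge uniformly to $f_s(x)H_y(x)$. For large $p$, the embedded distributions therefore belong to $\mathcal{P}(H)$, with $\beta=0$ and $\nu$ uniform on $\{\pm1\}$. Lemma 1 with $a=1$ and $\varepsilon=0$ bounds the distance between the two experiments by $C(\log p)^{-1/2}$. Their coefficients differ by $\tau$, so any estimator has error at least $\tau/2$ with probability at least $1/2-o(1)$ in one of them. The result follows with $C=k+2$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
In both parts, take $\mathcal{X}=\{\pm1\}$, with $f_s$ as in the preceding proof.

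\emph{Part (a).} Let $P_*(y,x,s)=f_s(x)H_y(x)/2$. Construct $K_*(y,x\mid\xi)$ from the marginal $P_*(y,x)$ as in the proof of Theorem 2, with $\theta_*=1$ and $\alpha=0$. Put
\[
K_1(y,x,s\mid\xi)=P_*(y,x,s)+\{K_*(y,x\mid\xi)-P_*(y,x)\}/2,\qquad K_0=\E K_1(\cdot\mid\xi).
\]
Under $K_1$, the distribution of $(Y,S)$ is free of $\xi$, and $Y$ is logistic given $(X,\xi)$ with coefficient $1$. Under $K_0$, the table of $(Y,X)$ is $2\times2$, so it is logistic with some coefficient $\theta'\to1$.

Under $K_0$, the product $\E(e^{-tX}\mid Y=1)\,\E(e^{tX}\mid Y=0)$ equals one at $t=\theta'$. By (\ref{eq:mom}), it equals $C_0C_1\ge1+c\delta^2$ at $t=1$. Hence $|\theta'-1|\ge c\delta^2$. Both kernels embed in $\mathcal{P}'$, and Lemma 1 with $\ell=1$, $a=1$ and $\varepsilon=0$ shows that the distance between their experiments tends to zero.

\emph{Part (b).} Repeat Steps 2 and 3 of the proof of Theorem 3 with $\tau=2(p^{1-\eta}/N)^{1/2}$. Replace the $v_z$ by the single signed measure with masses $1$ at $x=1$ and $-1$ at $x=-1$, and index $T$ by the cells $(x,y)\ne(-1,0)$ and by $j<\ell$. A vector orthogonal to $T(1,u)$ on an interval gives polynomials with
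\[
A_1(u)H_0(u+1)+B_1(u)H_1(u+1)=B_{-1}(u)H_1(u-1).
\]
The function $H_1(u-1)$ has infinitely many complex poles at which the left side is regular, so $B_{-1}=0$. Then $A_1=B_1=0$, because $O$ is not rational. Thus (\ref{eq:gram}) holds for some $k$, and $\tau\le\delta^{k+1}$ for large $p$.

The moments of $K_0$ and $K_1$ of order less than $\ell$ agree in three cells by construction, and in the fourth because both kernels have total mass one. Their Phase I marginals now differ, but the difference and its first $\ell$ derivatives are at most $\varepsilon=C\tau\delta^{-k}$. Hence $n+N\varepsilon^2\le Cp^{1-\eta}\log^{2k}N$. Choose $\ell$ with $(1-\eta)(\ell+1)<\ell$. Lemma 1 with $a=1$ shows that the distance between the experiments tends to zero, while their coefficients differ by $\tau$.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press.

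Bansal, N. and Sinha, M. (2021). $k$-Forrelation optimally separates quantum and classical query complexity. In \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205.

Carroll, R. J. and Stefanski, L. A. (1994). Measurement error, instrumental variables and corrections for attenuation with applications to meta-analyses. \emph{Statistics in Medicine}, 13:1265--1282.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.

Chen, T. and Lumley, T. (2022). Optimal sampling for design-based estimators of regression models. \emph{Statistics in Medicine}, 41:1482--1497.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

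Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society, Series B}, 62:449--460.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

Girish, U., Tal, A., and Wu, K. (2021). Fourier growth of parity decision trees. arXiv:2103.11604.

H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. \emph{Journal of the American Statistical Association}, 96:1469--1482.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems 31}.

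Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statistica Sinica}, 11:920--936.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

Spencer, J. (1977). Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74.

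Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

Tao, R., Zeng, D., and Lin, D. Y. (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association}, 115:1946--1959.

Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97:171--180.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In \emph{Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics}.

Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. \emph{Journal of the American Statistical Association}, 109:371--383.

Zhou, Q. and Wong, K. Y. (2025). An optimal two-step estimation approach for two-phase studies. arXiv:2510.11587.
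\par}

\end{document}
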